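# Sample Complexity of Learning Multi-Value Opinions under Every Sampling Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many randomly sampled users must be questioned to recover $k$-valued opinions that have spread along the edges of a directed graph. Shinoda, Sakurai, and Oyama bounded this number in terms of the Natarajan dimension, and recent results on multiclass learning make their bound tight for the least favorable sampling distribution. For the distribution actually used, however, it can be far too large. We determine the sample complexity for each network and each sampling distribution. We first prove that learning $k$ opinions is as hard, within an absolute constant, as learning binary opinions after the network has been cut into $k-1$ layers in the worst way. We then prove that the binary problem is governed by local metric entropy, with no logarithmic loss. At fixed confidence, the resulting bounds match up to absolute constants in the sample size and the accuracy. For fixed $k$, they also match in the confidence parameter.

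**Keywords:** PAC Learning · Opinion Estimation · Social Network · Local Entropy

## 1 Introduction

Suppose that a company has revised an announcement several times and wants to know which version each user of a social network service has seen. It can question only a sample of the users. The company usually knows how this sample is drawn, for example uniformly or in proportion to activity, and it needs the right sample size for that procedure.

Shinoda, Sakurai, and Oyama [17] modeled the problem as probably approximately correct (PAC) learning of a $k$-valued function that does not decrease along the edges of a directed graph. They computed the Natarajan dimension $d_N$ of this class. Their main theorem [17, Theorem 5] bounds the sample complexity for the worst distribution by

$$C_1\frac{d_N+\log(1/\delta)}{\varepsilon}\le m_L(\varepsilon,\delta)\le C_2\frac{d_N\log(1/\varepsilon)+\log(1/\delta)}{\varepsilon}.\tag{1}$$

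General results now remove the factor $\log(1/\varepsilon)$ (see Section 2). Even so, (1) says little about a given distribution. On the directed hypercube $\{0,1\}^n$ we have $d_N\ge\binom n{\lfloor n/2\rfloor}$, but $\exp(O(k\sqrt n\log n/\varepsilon))$ uniform samples suffice [3].

We replace (1) with upper and lower bounds for each distribution $\mathcal D$ separately. Cut the graph into $k-1$ consecutive layers. Let $M(r)$ be the largest number of *binary* opinion patterns on the cut graph whose mutual $\mathcal D$-distances lie in $(r,8r]$. Let $\Lambda(\varepsilon,\delta)$ be the supremum of $(\log M(r)+\log(1/\delta))/r$ over all cuts and all $r\ge\varepsilon$ with $M(r)\ge2$. Theorem 2 states that the sample complexity under $\mathcal D$ satisfies

$$C_1\,\Lambda(C_3\varepsilon,\delta)\le m_{\mathcal D}(\varepsilon,\delta)\le C_2\min\{\log k,\log(1/\delta)\}\,\Lambda(\varepsilon/C_3,\delta)$$

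with absolute constants. The lower bound excludes only the degenerate case in which one strongly connected component has probability greater than $1/2$.

The bounds match whenever $\delta$ or $k$ is fixed. We always have $\Lambda=O((d_N+\log(1/\delta))/\varepsilon)$, and knowledge of $\mathcal D$ can be replaced by unlabeled draws. The displayed minimum remains as a gap when $k$ and $1/\delta$ both grow. We do not optimize constants or running time.

Section 2 reviews earlier work, Section 3 collects general tools, and Section 4 defines the model. Section 5 reduces the multi-valued model to binary ones, and Section 6 proves the main theorem.

## 2 Previous Work

Conitzer et al. [7] introduced the binary model and related its sample complexity to the width of the network. Shinoda et al. [17] extended it to $k$ values and showed that the Natarajan and Graph dimensions coincide.

Hanneke [11] found the optimal worst-case sample complexity for binary labels. Pabbaraju [15], building on Aden-Ali et al. [1], found it for multiple labels in terms of the DS dimension. This dimension lies between the Natarajan and Graph dimensions [8], so the lower bound in (1) is known to be attained. These results concern the worst distribution.

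Benedek and Itai [2] studied a fixed distribution through covering numbers, leaving a gap of order $1/\varepsilon$. Bshouty, Li, and Long [5] gave upper bounds in terms of local entropy, or doubling dimension; see also [19]. Lemma 1 below is a version of their argument. Its converse fails by a logarithmic factor for general classes (Example 1). Our contributions are a converse for every directed graph and a reduction from $k$ values to two whose loss does not depend on $k$.

Monotone functions under product distributions were studied by Bshouty and Tamon [6] and, for multiple values, by Black [3]. Black's lower bound places Talagrand's random DNF formulas [18] in separate layers of the hypercube. Section 5 combines this idea with hardness amplification by noise-sensitive monotone functions, which is due to O'Donnell [14] and was applied to learning by Feldman et al. [9].

Section 6 uses Gilmer's idea [10] that unions increase entropy and therefore constrain a maximum-entropy distribution. We need Sawin's sharp form of the inequality [16]. Our use of reverse hypercontractivity [13] in a converse argument follows Liu, van Handel, and Verdú [12].

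## 3 PAC Learning

Logarithms are natural, and sets are identified with their indicator functions. The letter $C$ denotes an absolute constant that may change from line to line.

### 3.1 PAC learning for a fixed distribution

Let $\mathcal D$ be a distribution on a finite set $V$, and let $\mathcal C$ be a finite class of functions on $V$. The distance between two functions is $\rho(f,h)=\mathcal D(\{f\ne h\})$.

A learner knows $\mathcal C$ and $\mathcal D$ and may use randomness. It receives $m$ independent points from $\mathcal D$, labeled by an unknown $f\in\mathcal C$, and outputs a function $h$. Let $m_{\mathcal C}(\varepsilon,\delta)$ be the least $m$ for which some learner achieves $\rho(f,h)\le\varepsilon$ with probability at least $1-\delta$ for every $f\in\mathcal C$. Let $R_m(\mathcal C)$ be the minimum of $\max_f\mathbb E\rho(f,h)$ over learners with output in $\mathcal C$.

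**Definition 1.** An *$r$-cluster* is a subfamily of $\mathcal C$ whose distinct members have distances in $(r,8r]$. Let $M_{\mathcal C}(r)$ be the largest size of an $r$-cluster. For $\varepsilon>0$ and $0<\delta\le1$, put

$$\Lambda_{\mathcal C}(\varepsilon,\delta)=\sup\left\{\frac{\log M_{\mathcal C}(r)+\log(1/\delta)}{r}\ :\ r\ge\varepsilon,\ M_{\mathcal C}(r)\ge2\right\},$$

where the supremum of the empty set is $0$.

A nonzero value of $\Lambda_{\mathcal C}$ is at least $\log2$, so rounding sample sizes up affects only constants.

**Lemma 1.** *Let $\lambda\ge\Lambda_{\mathcal C}(\varepsilon,1)$.*

*(a) If $s\ge2\varepsilon$, a subfamily with mutual distances in $(\varepsilon,s]$ has at most $e^{\lambda s}$ members.*

*(b) If $m\ge\max\{1,64\lambda\}$, then $R_m(\mathcal C)\le5\varepsilon+32/m$.*

*(c) $m_{\mathcal C}(5\varepsilon,\delta)\le\lceil64\Lambda_{\mathcal C}(\varepsilon,\delta)\rceil$, by a learner with output in $\mathcal C$.*

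*Proof.* (a) Let $n(s)$ be the largest size of such a subfamily. A maximal subset with mutual distances greater than $r$ covers the subfamily by balls of radius $r$. Hence $n(8r)\le M_{\mathcal C}(r)n(2r)$. Also $n(8\varepsilon)=M_{\mathcal C}(\varepsilon)$, so $\log n(8\cdot4^i\varepsilon)\le\frac43\lambda4^i\varepsilon$. The least $i\ge0$ with $8\cdot4^i\varepsilon\ge s$ satisfies $4^i\varepsilon\le s/2$, which proves (a).

(b) Fix a maximal subfamily with mutual distances greater than $\varepsilon$, and output a member $h$ with the fewest sample errors. Some member $f_0$ is within $\varepsilon$ of the target.

Consider a member at distance $s\ge4\varepsilon$ from $f_0$. A sample point favors $f_0$ over it with probability $p\ge s-\varepsilon$, and favors it over $f_0$ with probability $q\le\varepsilon$. By the Chernoff bound, it is selected with probability at most $(1-(\sqrt p-\sqrt q)^2)^m\le e^{-ms/8}$.

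By (a), at most $e^{4\lambda2^is}$ members have distance in $[2^is,2^{i+1}s)$ from $f_0$. Thus, for $s\ge4\varepsilon$,

$$\Pr(\rho(h,f_0)\ge s)\le\min\Big\{1,\sum_{i\ge0}e^{-2^ism/16}\Big\}\le2e^{-sm/16}.\tag{2}$$

Integration over $s$ gives (b).

(c) Let $s$ be the least distance in $\mathcal C$ that is at least $4\varepsilon$. If there is none, no samples are needed. Otherwise $M_{\mathcal C}(s/2)\ge2$, so $\Lambda_{\mathcal C}(\varepsilon,\delta)\ge2\log(2/\delta)/s$. An error above $5\varepsilon$ forces $\rho(h,f_0)\ge s$, and (2) bounds its probability by $\delta$. □

*Example 1.* Let $\mathcal C$ consist of the singletons of an $n$-point set, and let $\mathcal D$ be uniform. Then $\Lambda_{\mathcal C}(\varepsilon,1/4)\ge n\log n$ for $\varepsilon\le1/n$. However, $2n$ samples identify the target with probability greater than $3/4$. Thus Lemma 1(c) is not tight in general.

### 3.2 Entropy of labels

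Let $H$ denote Shannon entropy, and put $\psi(u)=-u\log u-(1-u)\log(1-u)$. We use the bounds $\min\{u,1-u\}\le\psi(u)\le2\sqrt u$.

For a random set $A$ and a sequence $S$ of points, $A_S$ denotes the sequence of labels. Given a distribution $P$, draw $S\sim P^n$ and $x\sim P$ independently of each other and of $A$. Define

$$H_n(A)=H(A_S\mid S),\qquad e_n(A)=H_{n+1}(A)-H_n(A)=H(A(x)\mid x,S,A_S).$$

Conditioning reduces entropy, so $e_n(A)$ is non-increasing in $n$. Hence $H_n(A)$ is non-decreasing and concave, and $e_n(A)\le H_n(A)/n$.

**Lemma 2** ([16])**.** *Let $A$ be a random subset of a finite set that contains each element with probability at most $u>0$. Let $J$ be a power of two with $Ju\le1/2$. Then the union of $J$ independent copies of $A$ has entropy at least*
$$\frac{\psi(1-(1-u)^J)}{\psi(u)}\,H(A).$$

Theorem 2 of [16] gives the case $J=2$ for all $u\le(3-\sqrt5)/2$. The stated form follows by repeated doubling.

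The next lemma converts success with constant probability into small entropy.

**Lemma 3.** *Let $\mathcal C$ be a class of sets, $n\ge2$, and $0<\varepsilon\le1/2$. Suppose that $m_{\mathcal C}(\varepsilon,1/2)\le n$ under $P$. Then every random $A\in\mathcal C$ satisfies $e_{2n}(A)\le\psi(\varepsilon)+2/\sqrt n$.*

*Proof.* Put $s=1/\sqrt n$. Let $K_s$ be the Markov operator that resamples each coordinate of $S\sim P^n$ independently with probability $s$. Reverse hypercontractivity [13, Corollary 1.11, with $p=s$ and $q=0$] states that
$$\mathbb E\log K_s\phi\ge s^{-1}\log\mathbb E\phi^s$$
for positive $\phi$. By taking limits, it holds for non-negative $\phi$.

Modify the learner as follows. Independently, with probability $2s/(1+s)$, replace each example by a fresh point with a uniformly random label. Each example is then kept with probability $(1-s)/(1+s)$ and replaced by a correctly labeled one with probability $s/(1+s)$.

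Fix a target. Let $\phi(S)$ and $\phi'(S)$ be the success probabilities of the original and modified learners given $S$. Then $\phi'\ge(1+s)^{-n}K_s\phi$ and $\mathbb E\phi^s\ge\mathbb E\phi\ge1/2$. Therefore
$$\mathbb E\log(1/\phi')\le ns+s^{-1}\log2\le2\sqrt n.$$

Define a distribution for the labels of $n$ further points by running the modified learner and flipping each predicted label independently with probability $\varepsilon$. Restrict this mixture to successful outputs and apply Jensen's inequality. This shows that the expected negative log-probability of the true labels is at most $2\sqrt n+n\psi(\varepsilon)$, for every target. Since cross-entropy bounds entropy,
$$ne_{2n}(A)\le H_{2n}(A)-H_n(A)\le2\sqrt n+n\psi(\varepsilon).\qquad\square$$

## 4 Problem Setting

Let $G=(V,E)$ be a finite directed graph, and let $W=\{0,\dots,k-1\}$ with $k\ge2$. A function $f$ on $V$ is *monotone* if $f(u)\le f(v)$ for every edge $(u,v)$. As in [17], the hypothesis class $\mathcal H$ consists of all monotone functions $V\to W$. We write $m_{\mathcal D}(\varepsilon,\delta)$ for its sample complexity under $\mathcal D$.

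A set of nodes is *closed* if no edge leaves it. Closed sets are the binary opinion patterns, and their unions and intersections are closed.

**Definition 2.** A *layering* is a monotone function $g:V\to\{0,\dots,k-2\}$. Let $G_g$ be obtained by deleting every edge $(u,v)$ with $g(u)<g(v)$, and let $\mathcal B_g$ be the class of closed sets of $G_g$. Put
$$\Lambda(\varepsilon,\delta)=\max_g\Lambda_{\mathcal B_g}(\varepsilon,\delta).$$

*Example 2.* Take the path $a\to b\to c$ with $k=3$ and $g=(0,0,1)$. Only the edge $(a,b)$ remains in $G_g$, which has six closed sets. Adding their indicators to $g$ gives the hypotheses $(0,0,1)$, $(0,1,1)$, $(1,1,1)$, $(0,0,2)$, $(0,1,2)$, and $(1,1,2)$.

**Lemma 4.**

*(a) For every layering $g$, $m_{\mathcal B_g}(\varepsilon,\delta)\le m_{\mathcal D}(\varepsilon,\delta)$ and $R_m(\mathcal B_g)\le R_m(\mathcal H)$.*

*(b) For $f_0\in\mathcal H$, each of the families $\{\{f>f_0\}:f\in\mathcal H\}$ and $\{\{f<f_0\}:f\in\mathcal H\}$ embeds isometrically in some $\mathcal B_g$.*

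*(c) If two members of $\mathcal H$ have distance $s\ge4\varepsilon$, then $\Lambda(\varepsilon,\delta)\ge2\log(2/\delta)/s$.*

*Proof.* If $A\in\mathcal B_g$, then $g+\mathbf 1_A\in\mathcal H$. If $h$ is monotone, then $\{h>g\}\in\mathcal B_g$. For (a), learn $g+\mathbf 1_A$ and convert the output $h$ to $\{h>g\}$. This does not increase the error.

For (b), first take $g=\min\{f_0,k-2\}$. Then $\{\max\{f,f_0\}>g\}$ is the disjoint union of $\{f_0=k-1\}$ and $\{f>f_0\}$. Next take $g=\max\{f_0-1,0\}$. Then $\{\min\{f,f_0\}>g\}$ is $\{f_0\ge1\}$ with its subset $\{f<f_0\}$ removed.

For (c), part (b) gives two sets in some $\mathcal B_g$ at a distance $s'\in[s/2,s]$. They form an $(s'/2)$-cluster, and $s'/2\ge\varepsilon$. □

## 5 Comparison between Binary and Multi-valued Models

Learning the thresholds separately, as in [17, Theorem 3], loses a factor $k-1$ in the error rate. Comparing with layered graphs avoids this loss.

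**Theorem 1.** *For all $G$, $k$, $\mathcal D$, and $m$,*
$$\max_gR_m(\mathcal B_g)\le R_m(\mathcal H)\le15\max_gR_m(\mathcal B_g).$$

In the proof, many independent hard $k$-valued targets are combined into one binary target. Its label at a node is sensitive to a change of even one unit in the original opinions.

*Proof.* The left inequality is Lemma 4(a). For the right one, the minimax theorem gives a distribution $\pi$ on $\mathcal H$ under which every learner with output in $\mathcal H$ has average error at least $R_m(\mathcal H)$.

Draw $S\sim\mathcal D^m$ and $F\sim\pi$ independently. Then draw $F'$ from $\pi$ conditioned to agree with $F$ on $S$. Since $F'$ is the output of a learner,
$$\mathbb E\rho(F,F')\ge R_m(\mathcal H).\tag{3}$$
Given $S$, both $F$ and $F'$ have law $\pi$. Put $\mu(x)=\mathbb EF(x)$ and $g=\min\{\lfloor\mu\rfloor,k-2\}$. Then $g$ is a layering, and $0\le\mu-g\le1$.

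Condition on $S$. To form a *term*, take a Poisson number, with mean $k-1$, of independent triples $(F_i,F_i',t_i)$. Here $(F_i,F_i')$ has the conditional law of $(F,F')$, and $t_i$ is independent and uniform on $\{1,\dots,k-1\}$. The term is the pair of closed sets
$$T=\bigcap_i\{F_i\ge t_i\},\qquad T'=\bigcap_i\{F_i'\ge t_i\},$$
where an empty intersection is $V$.

Put $u(x)=\frac12\mathbb E[\,|F(x)-F'(x)|\mid S]$. The conditional mean of $\min\{F(x),F'(x)\}$ is $\mu(x)-u(x)$. Poisson thinning therefore gives
$$\Pr(x\in T\mid S)=\Pr(x\in T'\mid S)=e^{\mu(x)-(k-1)},\qquad\Pr(x\in T\cap T'\mid S)=e^{\mu(x)-u(x)-(k-1)}.$$

For each layer $\{g=\ell\}$, take a Poisson number, with mean $e^{k-2-\ell}$, of independent terms. On that layer, let $B$ be the union of their first sets and $B'$ the union of their second sets.

The sets $B$ and $B'$ belong to $\mathcal B_g$ and agree on $S$. Each of them separately is independent of $S$. Run an optimal learner for $\mathcal B_g$ on their common labels. The triangle inequality gives
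$$\mathbb E\rho(B,B')\le2R_m(\mathcal B_g).\tag{4}$$

Fix $x$. Write $u=u(x)$, $a=e^{\mu(x)-g(x)-1}\in[1/e,1]$, and $p=\Pr(F(x)\ne F'(x)\mid S)$. Labels are integers, so $u\ge p/2$, and hence $1-e^{-u}\ge p/3$.

Among the terms for the layer of $x$, count those with $x\in T'$ and those with $x\in T\setminus T'$. These counts are independent Poisson variables with means $a$ and $a(1-e^{-u})$. Consequently
$$\Pr(x\in B\setminus B'\mid S)=e^{-a}\big(1-e^{-a(1-e^{-u})}\big)\ge e^{-a}(1-e^{-a})(1-e^{-u})\ge\frac p{15}.$$
Here we used concavity and the bound $e^{-a}(1-e^{-a})\ge1/5$ on $[1/e,1]$. The same estimate holds for $B'\setminus B$. Thus $\mathbb E\rho(B,B')\ge\frac2{15}\mathbb E\rho(F,F')$, and (3) and (4) finish the proof. □

## 6 Local Entropy in Directed Graphs

### 6.1 Decay of uncertainty

In Example 1, a single observation can remove all uncertainty. We show that for closed sets the worst-case uncertainty decays at most exponentially. For a finite directed graph with a distribution $P$ on its nodes, let $e_n^*$ be the maximum of $e_n(A)$ over all random closed sets $A$.

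**Proposition 1.** *Suppose that a random closed set $Z$ satisfies $H_{n_0}(Z)\ge d\ge2^{13}$. Then, for every $n\ge1$,*
$$(e_n^*)^{1/32}\ge\frac1{416}\Big(\frac d{n+n_0}\Big)^2\,2^{-2^{14}n/d}.$$

We will choose a target of maximum entropy. Combining several posterior samples cannot produce much more entropy than this target has. This limits what the next observations can reveal.

*Proof.* Put $\nu=n+n_0$ and $\gamma=d/\nu$. Since $d\le n_0\log2$, we have $\gamma<1$. We may assume that $e_n^*<2^{-32}$. Fix $\theta\in(e_n^*,2^{-32})$, and put
$$N=\lceil\nu/\sqrt\theta\rceil,\qquad\xi=11\nu\theta^{1/32}.$$
Throughout, $T\sim P^N$ is an independent sample.

**(i) A region on which $Z$ has entropy everywhere.** For a set $X$ of nodes, let $\varphi(X)=H_N(Z\cap X)$. Choose $X^*$ to maximize $\frac d2P(X)-\varphi(X)$. Comparison with the empty set gives $\varphi(X^*)\le d/2$. Subadditivity and maximality give, for every $X$,
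$$\varphi(X)\ge\varphi(X\cup X^*)-\varphi(X^*)\ge\tfrac d2P(X\setminus X^*).\tag{5}$$

Let $Y=(T,(Z\cap X^*)_T)$ and $q_Y(x)=\Pr(x\in Z\mid Y)$. The mutual information between $Y$ and $Z$ is $\varphi(X^*)\le d/2$. The labels of $n_0$ fresh points therefore have entropy at least $d/2$ given $Y$ and those points. By subadditivity,
$$\mathbb E\int\psi(q_Y)\,dP\ge\frac\gamma2.$$
On the other hand,
$$\mathbb E\int_{X^*}\psi(q_Y)\,dP=e_N(Z\cap X^*)\le\frac d{2N}.$$

For $U_Y=\{\psi(q_Y)\ge\gamma/4\}$, these inequalities give $\mathbb EP(U_Y)\ge\gamma/4$ and $\mathbb EP(U_Y\cap X^*)\le2\sqrt\theta$. Hence some realization $U$ of $U_Y$ satisfies
$$P(U)-\frac\gamma{16\sqrt\theta}P(U\cap X^*)\ge\frac\gamma8.$$
In particular, $P(U\cap X^*)\le16\sqrt\theta/\gamma$. With (5), we obtain
$$P(U)\ge\frac\gamma8,\qquad\varphi(X)\ge\frac d2P(X)-8\nu\sqrt\theta\quad\text{for all }X\subseteq U.\tag{6}$$

The set $U$ is the preimage of an interval under the monotone function $q_Y$. Thus $U=U^+\setminus U^-$ for closed sets $U^-\subseteq U^+$. From now on these sets are fixed, and $Z$ and $T$ have their original, unconditioned laws.

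**(ii) A target of maximum entropy.** Among random closed sets lying between $U^-$ and $U^+$, let $F$ maximize $H_N(F)$. Take $F$ independent of $Z$. For an independent sample $S\sim P^s$, put
$$\Gamma(s)=H(F_T\mid T,S,F_S).$$
This is non-increasing in $s$. Comparing $F$ with $(Z\cap U^+)\cup U^-$ and using (6) gives the first inequality below. The chain rule gives the second:
$$\Gamma(0)+\xi\ge d\gamma/16,\qquad\Gamma(n)\le N\theta\le2\nu\sqrt\theta.\tag{7}$$

Let $s\le n$. Given $(S,F_S)$, draw $F_1,\dots,F_{16}$ independently from the conditional law of $F$. Let $F'$ be any one of
$$\bigcup_{a=1}^{16}F_a,\qquad\bigcap_{a=1}^{16}F_a,\qquad(F_1\cap F_2)\cup\big(Z\cap(F_1\cup F_2)\big).$$
Each of these sets is closed, lies between $U^-$ and $U^+$, and agrees with $F$ on $S$. We claim that
$$H(F'_T\mid T,S,F_S)\le\Gamma(s)+3\nu\theta^{1/32}.\tag{8}$$

By the chain rule, the left side equals
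$$H(F'_T\mid T,S)-H(F_S\mid S)+H(F_S\mid S,T,F'_T).$$
The first term is at most $H_N(F')\le H_N(F)$. Moreover, $H_N(F)-H(F_S\mid S)\le\Gamma(s)$. It remains to bound the last term by $3\nu\theta^{1/32}$.

Fix a position in $S$, and let $x$ be the point there. Let $Q$ be the law of $(S,F_1,\dots,F_{16},Z,T)$ described above. Let $Q'$ be the law obtained when the $F_a$ are drawn using only the labels at the other positions. Let $q(b)$ be the conditional probability of $F(x)=b$ given $S$ and those other labels. Bayes' rule gives
$$\frac{dQ}{dQ'}=\mathbf 1\{F_1(x)=\dots=F_{16}(x)\}\;q(F_1(x))^{-15}.$$

Under $Q'$, the closed set $F'$ is independent of $(x,T)$. The conditional entropy of $F'(x)$ given $(x,T,F'_T)$ is then at most $e_N^*\le\theta$. Hence some function of $(x,T,F'_T)$ predicts $F'(x)$ with $Q'$-error at most $\theta$.

Put $\alpha=\theta^{1/16}<1/4$. Under $Q$, the event $q(F_1(x))<\alpha$ has probability at most $\alpha$. Outside this event, $dQ/dQ'\le\alpha^{-15}$. The same predictor therefore has $Q$-error at most $\alpha+\theta\alpha^{-15}=2\alpha$.

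In the original experiment $F'(x)=F(x)$. Fano's inequality, summed over the positions of $S$, gives
$$H(F_S\mid S,T,F'_T)\le n\psi(2\alpha)\le3\nu\theta^{1/32}.$$
This proves (8).

**(iii) The next observations.** Put $b=2^{-10}$ and $\Delta=\lfloor d/2^{13}\rfloor$, so that $d/2^{14}\le\Delta\le N$. Let $S'\sim P^\Delta$ be a fresh sample. Then
$$\Gamma(s)-\Gamma(s+\Delta)\le H(F_{S'}\mid S',S,F_S).\tag{9}$$
Given $(S,F_S)$, call a node *low* if it belongs to $F$ with conditional probability at most $b$. Call it *high* if that probability is at least $1-b$, and *middle* otherwise. We bound the contributions of the three groups to (9) separately.

For low nodes, condition on $(S,F_S,T)$ and apply Lemma 2 to the low positions of $T$, with $J=16$ and $u=b$. The ratio in that lemma exceeds $8$, because $\psi(b)<0.008$ and $\psi(1-(1-b)^{16})>0.07$. By (8) for the union, the labels at low positions of $T$ have conditional entropy at most $(\Gamma(s)+\xi)/8$. The same bound holds for the shorter sample $S'$. Taking complements and using the intersection gives the same bound for high nodes.

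Let $\beta$ be the expected mass of the middle nodes. A middle node lies in $F_1\triangle F_2$ with conditional probability at least $b$. The third choice of $F'$ agrees with $Z$ on $F_1\triangle F_2$, which is a subset of $U$. Conditioning additionally on $F_1,F_2$ in (8) and applying (6) gives
$$\tfrac d2\,b\beta\le\Gamma(s)+\xi.$$
The middle nodes thus contribute at most $\Delta\beta\le(\Gamma(s)+\xi)/4$ to (9).

Adding the three bounds yields
$$\Gamma(s+\Delta)+\xi\ge\tfrac12(\Gamma(s)+\xi)\qquad(s\le n).$$
Iterate this $i=\lceil n/\Delta\rceil\le1+2^{14}n/d$ times, starting from $s=0$. By (7),
$$13\nu\theta^{1/32}\ge\Gamma(n)+\xi\ge\Gamma(i\Delta)+\xi\ge2^{-i}d\gamma/16.$$
Letting $\theta$ decrease to $e_n^*$ proves the proposition. □

### 6.2 Lower bound for binary opinions

**Proposition 2.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal B$ be the class of closed sets of a finite directed graph in which every strongly connected component has $\mathcal D$-mass at most $1/2$. If $M=M_{\mathcal B}(r)\ge2$ and $\delta\le1/4$, then*
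$$m_{\mathcal B}(cr,\delta)\ge c\,\frac{\log M+\log(1/\delta)}r.$$

Taking unions turns a cluster into a hard problem on a region of larger mass. Proposition 1 then shows that enough of this hardness survives at the required sample size.

*Proof.* Note that $r<1$. Consider a learner that uses $m$ samples and has accuracy $cr$ and confidence $1-\delta$, where $c<1/8$.

**(i) The confidence term.** There are two closed sets at a distance $s$ with $r/4<s\le\min\{8r,3/4\}$. Two members of the cluster will do unless their distance exceeds $3/4$. In that case $8r>3/4$, and we use the empty set and a closed set of mass in $[1/4,3/4]$. Such a set is obtained by adding components one at a time in reverse topological order.

If the sample misses the difference of the two sets, the learner cannot distinguish them. Hence $2\delta\ge(1-s)^m\ge e^{-2sm}\ge e^{-16rm}$, and
$$m\ge\frac{\log(1/\delta)}{32r}.\tag{10}$$

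Put $L=\log M$. By (10), it suffices to prove that $m>2^{-33}L/r$ whenever $c$ is small enough and $L\ge L_0$, for a large absolute constant $L_0$. Suppose instead that $m\le2^{-33}L/r$.

**(ii) Choosing a region.** Let $A$ be uniform on a cluster of size $M$, and let $p(x)=\Pr(x\in A)$. Two independent copies of $A$ have distance at most $8r$, so
$$\int\min\{p,1-p\}\,d\mathcal D\le\int2p(1-p)\,d\mathcal D\le8r.$$
They agree on $n_1=\lceil L/r\rceil$ random points with probability at most $1/M+(1-r)^{n_1}\le2/M$. Shannon entropy dominates collision entropy. With Jensen's inequality, this gives $H_{n_1}(A)\ge L-\log2\ge L/2$ under $\mathcal D$.

For each $j\ge1$, consider the two bands
$$\{2^{-j-1}<p\le2^{-j}\},\qquad\{2^{-j-1}<1-p\le2^{-j}\}.$$
Give a band of index $j$ and mass $\eta$ the weight $w=\eta2^{-j}/r+j^{-2}$. The weights sum to at most $36$, and $A$ is deterministic outside the bands. By subadditivity, some band $U$ satisfies $H_{n_1}(A\cap U)\ge Lw/72$.

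Fix this band, with its $j$, $\eta>0$, and $w$. Reversing the edges and taking complements if necessary, assume that $p\le2^{-j}$ on $U$.

We now work in the induced graph on $U$, with $P=\mathcal D(\cdot\mid U)$. The number of the $n_1$ points that fall in $U$ has mean $\eta n_1$. Concavity therefore gives $H_{n_0}(A\cap U)\ge Lw/72$ under $P$, where $n_0=\lceil\eta n_1\rceil$.

Let $Z$ be the union of $2^{j-1}$ independent copies of $A\cap U$. Apply Lemma 2 conditionally on the sample, with $u=2^{-j}$. The numerator of the ratio is at least $1/2$, and the denominator is at most $2j2^{-j}$. Thus
$$H_{n_0}(Z)\ge d:=\frac{2^jLw}{288j}.$$
The two summands of $w$ give
$$d\ge\frac{2^jL}{288j^3},\qquad\frac{\eta L}r\le288jd.\tag{11}$$
For large $L_0$, we have $d\ge2^{13}$ for every $j$. Since $d\le n_0\log2$, it follows that $d+1\le n_0\le2\eta L/r+1$. Together with (11), this yields
$$n_0\le577jd,\qquad\frac r\eta\le\frac{2L}d\le576j^32^{-j}.\tag{12}$$

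**(iii) The contradiction.** Since $p$ is monotone, each closed set of the induced graph extends to a closed set of the whole graph by adding $\{p>2^{-j}\}$. The labels of this extension outside $U$ are known.

Put $n=\lceil4\eta m+d\rceil$. With $n$ examples from $P$ we can simulate $m$ examples from $\mathcal D$, unless more than $n$ of them fall in $U$. By Markov's inequality, this has probability at most $1/4$. The simulated learner therefore has $P$-error at most $cr/\eta$ with probability at least $1/2$. By (12), $cr/\eta\le1/2$ for small $c$. Lemma 3, (11), and (12) give
$$e_{2n}^*\le2\sqrt{cr/\eta}+\frac2{\sqrt d}\le\Big(48\sqrt c+\frac{34}{\sqrt{L_0}}\Big)j^{3/2}2^{-j/2}.$$

On the other hand, our assumption on $m$ and (11) give
$$2n\le8\eta m+4d\le(2^{-21}j+4)d.$$
In particular, $2n+n_0\le582jd$. Proposition 1 now gives
$$e_{2n}^*\ge c'j^{-64}2^{-j/4},$$
where $c'>0$ is absolute and does not depend on $c$ or $L_0$. Since $\sup_jj^{66}2^{-j/4}<\infty$, we can choose $c$ small and $L_0$ large so that the two bounds contradict each other for every $j$. □

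### 6.3 Sample complexity for multi-valued opinions

**Theorem 2.** *There are absolute constants $C_1,C_2>0$ and $C_3\ge1$ with the following property. For every finite directed graph $G$, every $k\ge2$, every distribution $\mathcal D$, and all $\varepsilon>0$ and $0<\delta\le1/4$,*
$$m_{\mathcal D}(\varepsilon,\delta)\le C_2\min\{\log k,\log(1/\delta)\}\,\Lambda(\varepsilon/C_3,\delta),$$
*by a learner with output in $\mathcal H$. If every strongly connected component has mass at most $1/2$, then also*
$$m_{\mathcal D}(\varepsilon,\delta)\ge C_1\,\Lambda(C_3\varepsilon,\delta).$$

At $\delta=1/4$, the gap between the two bounds does not depend on the network, the distribution, the accuracy, or the number of opinions. Some condition on components is necessary, as it is in (1): a one-node network is learned from one sample for every $\delta$.

*Proof.* Every $G_g$ has the same strongly connected components as $G$. The lower bound therefore follows from Proposition 2 and Lemma 4(a).

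For the upper bound, put $\lambda=\Lambda(\varepsilon,1)\le\Lambda(\varepsilon,\delta)$. We obtain accuracy $30000\varepsilon$; rescaling $\varepsilon$ then proves the statement.

**(i) Constant confidence.** Let $s$ be the least distance in $\mathcal H$ that exceeds $1500\varepsilon$. If there is none, no samples are needed. Otherwise Lemma 4(c) gives $\lambda\ge1/s$. For $m_0=\lceil9600\lambda\rceil$, Theorem 1 and Lemma 1(b) give
$$R_{m_0}(\mathcal H)\le75\varepsilon+480/m_0\le s/10.$$
For an output in $\mathcal H$, an error above $1500\varepsilon$ is at least $s$. Hence $m_0$ samples give error at most $1500\varepsilon$ with probability at least $9/10$.

**(ii) The factor $\log(1/\delta)$.** Run this learner independently $O(\log(1/\delta))$ times. With probability at least $1-\delta$, more than half of the runs succeed. In that event some output is within $3000\varepsilon$ of more than half of the outputs, and any such output has error at most $4500\varepsilon$. This uses $O(\lambda\log(1/\delta))$ samples.

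**(iii) The factor $\log k$.** Let $r\ge6000\varepsilon$, and let $\mathcal F\subseteq\mathcal H$ be an $r$-cluster with at least two members. We show that
$$\log|\mathcal F|\le C\lambda r\log k.\tag{13}$$

Fix $f_0\in\mathcal F$. The family of sets $\{f>f_0\}$, for $f\in\mathcal F$, has diameter at most $8r$. By Lemmas 4(b) and 1(a), it is covered by at most $e^{8\lambda r}$ balls of radius $\varepsilon$ centered in the family. The same holds for the sets $\{f<f_0\}$. Hence there are $\mathcal F'\subseteq\mathcal F$ and $K\subseteq V$ such that
$$|\mathcal F'|\ge e^{-16\lambda r}|\mathcal F|,\qquad\mathcal D(K)\le16r,\qquad\mathcal D(\{f\ne f_0\}\setminus K)\le2\varepsilon\quad(f\in\mathcal F').$$

Let $F$ be uniform on $\mathcal F'$, and put $a=1/2000$. Define the monotone functions
$$f^-(x)=\min\{y:\Pr(F(x)\le y)>a\},\qquad f^+(x)=\max\{y:\Pr(F(x)\ge y)>a\},$$
and let $\tilde F=\min\{f^+,\max\{f^-,F\}\}\in\mathcal H$.

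If $\Pr(F(x)\ne f_0(x))\le a$, then $f^-(x)=f^+(x)=f_0(x)$. Thus $\tilde F$ is deterministic outside a set of mass at most $8r/a$. Moreover,
$$\Pr(\tilde F(x)\ne F(x))\le2\min\{a,\Pr(F(x)\ne f_0(x))\}.$$
Integrating over $K$ and its complement gives $\mathbb E\rho(F,\tilde F)\le32ar+4\varepsilon\le r/40$. So $\rho(F,\tilde F)\le r/4$ with probability at least $9/10$.

Run the learner of (i) on $\tilde F$. With probability at least $4/5$, its output is within $r/2$ of $F$ and therefore identifies $F$. Each example carries at most $(8r/a)\log k$ nats of information about $F$. Fano's inequality gives
$$\tfrac45\log|\mathcal F'|\le\log2+m_0(8r/a)\log k.$$
Since $\lambda r\ge(\log2)/4$ by Lemma 4(c), this proves (13).

Lemma 4(c) also gives $\log(1/\delta)/r\le4\Lambda(\varepsilon,\delta)$. Therefore
$$\Lambda_{\mathcal H}(6000\varepsilon,\delta)\le C(\log k)\Lambda(\varepsilon,\delta),$$
and Lemma 1(c), applied to $\mathcal H$, completes the proof. □

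We next relate $\Lambda$ to the dimension in (1).

**Proposition 3.** *For every $\mathcal D$,*
$$\Lambda(\varepsilon,\delta)\le\frac{d_N\log17+\log(1/\delta)}\varepsilon.$$

Thus, for fixed $k$ or fixed $\delta$, Theorem 2 implies the upper bound in (1) without the factor $\log(1/\varepsilon)$.

*Proof.* Fix $g$ and contract the strongly connected components. An antichain of $G_g$ is shattered in the Natarajan sense by the two labels $g$ and $g+1$. By Dilworth's theorem, the reachability order of $G_g$ can be partitioned into $v\le d_N$ chains.

Map a closed set to the vector of the masses of its intersections with these chains. On each chain these intersections are nested, so the map is an isometry into $\ell_1^v$. For an $r$-cluster, the balls of radius $r/2$ around its members are disjoint and lie in a ball of radius $17r/2$. Comparing volumes gives $M_{\mathcal B_g}(r)\le17^v$. □

Finally, the learner need not be told $\mathcal D$. It can draw as many nodes as (1) allows, up to a constant, and question only some of them.

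**Corollary 1.** *Let $\varepsilon\le1/2$ and $\delta\le1/4$. There is a learner that does not know $\mathcal D$ and draws $O((d_N\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ unlabeled nodes. For every $\mathcal D$ and every target, with probability at least $1-\delta$, it has error at most $\varepsilon$ and asks for at most*
$$C\min\{\log k,\log(1/\delta)\}\,\Lambda(\varepsilon/C,\delta)$$
*labels.*

*Proof.* For $f,h\in\mathcal H$, the set $\{f\ne h\}$ meets any chain in a union of at most $k-1$ intervals. A set shattered by these disagreement sets therefore contains no chain of $2k-1$ nodes. It splits into two sets with no chain of $k$ nodes. Each has size at most $d_N$ by [17, Proposition 1], applied to the reachability order. So the disagreement sets have VC dimension at most $2d_N$.

Put $\varepsilon'=\varepsilon/(4C_3)$. Let $\hat{\mathcal D}$ be the empirical distribution of the draws, with distance $\hat\rho$. The relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1] show that, for the stated number of draws, with probability at least $1-\delta/2$,
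$$\rho\le2\hat\rho+\varepsilon'/2\quad\text{and}\quad\hat\rho\le2\rho+\varepsilon'/2\qquad\text{on }\mathcal H\times\mathcal H.$$
Assume this event. Run the learner of Theorem 2 for $\hat{\mathcal D}$ with parameters $(\varepsilon/4,\delta/2)$. When it succeeds, its $\mathcal D$-error is at most $\varepsilon$.

An $r$-cluster of $\mathcal B_g$ under $\hat{\mathcal D}$, with $r\ge\varepsilon'$, has $\mathcal D$-distances in $(r/4,17r]$. By Lemma 1(a), its size is at most $\exp(17r\Lambda(\varepsilon'/16,1))$. If it has at least two members, Lemma 4(c) gives $\log(2/\delta)/r\le9\Lambda(\varepsilon'/16,\delta)$. Hence the value of $\Lambda(\varepsilon',\delta/2)$ under $\hat{\mathcal D}$ is at most $26$ times the value of $\Lambda(\varepsilon'/16,\delta)$ under $\mathcal D$. This bounds the number of labels. □

## 7 Conclusion

We determined the sample complexity of learning multi-valued opinions for each network and each sampling distribution. The multi-valued problem reduces to binary problems on layered graphs at the cost of an absolute constant. The binary problems are governed by local entropy because closed sets can be combined by unions and intersections. The resulting bounds match up to constants whenever the confidence or the number of opinions is fixed.

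It remains open whether the factor $\min\{\log k,\log(1/\delta)\}$ can be removed when both parameters grow, and whether the same sample size can be achieved in time polynomial in the size of the network.
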